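# The Exact Price of Non-Stationarity: Sharp Minimax Regret for Switching and Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker whose users may change their preferences has to keep re-testing items it has rejected. We determine what this costs, including the leading constant. Consider $L$ items, $n$ steps and attraction probabilities at most a small value $p$. With one position and many items, the minimax regret under $\Upsilon$ breakpoints is $(1+o(1))\sqrt{2p(1-p)Ln\Upsilon}$, with no assumption on gaps or on the spacing of breakpoints. The same value is attainable when the attraction probabilities change at every step and $\Upsilon$ only counts the switches of the comparator. Arbitrary non-stationarity is therefore, to first order, no harder than abrupt change. For the cascade model with $K$ positions and a slowly vanishing gap, the minimax regret is $(1+o(1))\sqrt{2p(1-p)^{2K-1}(L-K)n\Upsilon}$, and it is attained without knowing $\Upsilon$.

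## 1 Introduction

Online learning to rank improves a list of results from the clicks it receives. Cascading bandits [Kveton et al., 2015] are a standard formalization, and their stationary version is well understood [Vial et al., 2022].

Li and de Rijke [2019] introduced the non-stationary version, in which preferences change at $\Upsilon$ unknown breakpoints. Their sliding-window algorithm has regret $O(L\sqrt{n\Upsilon\ln n}/\Delta)$, where $\Delta$ is the smallest gap. They also asked for bounds that do not depend on the number of breakpoints. Later work established the order $\sqrt{Ln\Upsilon}$ in several models, up to logarithmic factors (Section 5). Such bounds do not say how much exploration is really needed, or whether small gaps and continual drift add to the cost.

In this paper we answer these questions by paying for exploration with *tokens*. A token given to a bad item costs a fixed amount of regret, however bad the item is. A token given to an item that is better by $\delta$ starts a branching process, which survives with probability proportional to $\delta$. The regret incurred before the better item is discovered therefore does not depend on $\delta$. We show that it does not depend on how $\delta$ varies over time either.

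Our contributions are: (1) an algorithm, $\mathsf{TokenUrn}$, that attains the optimal leading constant for one position under arbitrarily varying preferences; (2) an algorithm, $\mathsf{CascadeTrial}$, that attains it for every list length under a gap condition, without knowing $\Upsilon$; and (3) a lower bound that matches both. To our knowledge, these are the first sharp minimax constants for non-stationary bandits.

## 2 Background

### 2.1 Cascade Model

In the cascade model [Craswell et al., 2008], a user sees a list $\mathcal R$ of $K<L$ distinct items from $[L]=\{1,\dots,L\}$. Each item $a$ is attractive independently with probability $\alpha(a)$, and the user clicks the first attractive item. The probability of a click is
$$r(\mathcal R,\alpha)=1-\prod_{a\in\mathcal R}(1-\alpha(a)).$$

### 2.2 Cascading Bandits

At step $t$ an agent shows a list $\mathbf R_t$ and observes the position of the click, if there is one. Attractions are independent across steps. For $K=1$ this is the Bernoulli multi-armed bandit.

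## 3 Learning under Changing Preferences

### 3.1 Problem Setup

An instance is a sequence $\alpha_1,\dots,\alpha_n$, fixed before the interaction starts. The regret is
$$R(n)=\sum_{t=1}^n\mathbb E\Big[\max_{\mathcal R}r(\mathcal R,\alpha_t)-r(\mathbf R_t,\alpha_t)\Big].$$

**Assumption 1.** All attraction probabilities are at most a known value $p=1/k$, where $k\ge 8K$ is an integer.

Probabilities of order $1/K$ are typical of click data, and they are the hard case for stationary cascades [Vial et al., 2022]. We treat $k$ and $K$ as constants and write
$$V=p(1-p)^{2K-1}.$$

A *breakpoint* is a step with $\alpha_t\ne\alpha_{t-1}$, and an *epoch* is a maximal interval on which $\alpha_t$ is constant. An instance is *$\Delta$-separated* if the $K$-th and $(K+1)$-th largest entries of every $\alpha_t$ differ by at least $\Delta$.

For $K=1$ we also study the switching regret
$$R_S(n)=\max_{a_1^*,\dots,a_n^*}\sum_{t=1}^n\mathbb E[\alpha_t(a_t^*)-\alpha_t(\mathbf R_t)],$$
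where the maximum is over sequences with at most $S$ constant *segments*. If the best item changes at most $S-1$ times, then $R(n)=R_S(n)$, however many breakpoints there are.

### 3.2 Algorithms

$\mathsf{TokenUrn}$ is for $K=1$. It runs exponential weights on a small shortlist, and the performance of the shortlist sets a *price*. Every item has a wallet of tokens and is played in proportion to it. An item pays the price when it is played and earns $k$ tokens per click. The parameters are
$$\ell=\ln n,\quad \rho=\sqrt{\tfrac{(k-1)LS}{2n}},\quad \lambda=\tfrac{(k-1)L}{2\rho},\quad \epsilon=\max\{4\rho,(\ell^7/L)^{1/13}\},$$
$$H=\tfrac{\epsilon\lambda}{\ell},\quad m=\Big\lceil\tfrac{\epsilon^5L}{\ell^2}\Big\rceil,\quad B=\Big\lceil\tfrac{2\lambda}{m}\Big\rceil,\quad N=\Big\lceil\tfrac{\epsilon H}{\rho}\Big\rceil,\quad \zeta=\tfrac{\epsilon^2\rho}{m}.$$

**Algorithm 1 ($\mathsf{TokenUrn}$).** Start with wallets $W_1(a)=0$ and a ledger $D_1=0$. Fill $2m$ slots with independent uniform items, and let $q_1$ be uniform on the slots. The first $m$ slots are permanent. The others are overwritten in cyclic order. Cut time into blocks of $N$ steps. At step $t$:

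1. Compute the *load* $x_t=\sum_aW_t(a)/H$. If $x_t>1-5\epsilon$, halt and act arbitrarily from then on.
2. If a block starts, draw $U$ uniformly from $[1-10\epsilon,1-9\epsilon]$. The *tax* $\kappa$ for this block is $2\rho$ if $x_t>U$, and $0$ otherwise.
3. Set $\xi_t=\mathbf 1\{D_t>0\}$ and the price $s_t=(1+\epsilon)\xi_t$.
4. Draw exactly one of the following events.

   | Event | Probability | Change of $W(a)$ |
   |---|---|---|
   | play$(a)$ | $W_t(a)/H$ | $kX_t-\xi_t$ |
   | fine$(a)$ | $\epsilon\xi_tW_t(a)/H$ | $-1$ |
   | grant$(a)$ | $\rho/L$ | $+1$ |
   | learn | $\epsilon$ | none |
   | idle | the remainder | none |

   On play$(a)$, show $a$. Otherwise show the item in a slot $J_t\sim q_t$. Here $X_t$ is the click indicator.
5. If a wallet now holds at least $B$ tokens, empty it and *promote* its item to the next non-permanent slot.
6. Set $Y_t=kX_t\mathbf 1\{\text{learn}\}/\epsilon$ and $D_{t+1}=D_t+Y_t+\kappa_t-s_t$.
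7. Set $\hat l_t(j)=\mathbf 1\{\text{learn},J_t=j,X_t=0\}/(\epsilon q_t(j)+\zeta)$ and
$$q_{t+1}(j)=\Big(1-\frac1n\Big)\frac{q_t(j)e^{-\zeta\hat l_t(j)}}{\sum_iq_t(i)e^{-\zeta\hat l_t(i)}}+\frac1{2mn}.$$

$\mathsf{CascadeTrial}$ is for any $K$. Under a gap condition, one wallet at a time suffices. The algorithm takes an accuracy $\eta$ and only uses observations from the top position. Let $M=\lceil2\ln(nL)/\eta^2\rceil$ and $\Lambda=(L-K)V/2$.

**Algorithm 2 ($\mathsf{CascadeTrial}$).** For phases $j=1,2,\dots$:

1. *Calibrate.* Show each item on top for $M$ steps, obtaining click frequencies $\hat\alpha$. Let $\mathcal B$ hold the $K$ items with the largest $\hat\alpha$, and let $b$ be the lowest of these. Set $s=\min\{\hat\alpha(b)+3\eta,p\}$ and $q=(1-s)^{K-1}$.
2. *Repeat cycles.* A *base step* shows $\mathcal B$, whose items take turns on top. A cycle that starts at step $t$ makes one base step. Then, with probability $\pi=\min\{1,\sqrt{\Lambda j/t}/(pq)\}$, it runs a trial of a uniformly random $a\notin\mathcal B$.
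3. *Trial.* Start with one token. While tokens remain, and for at most $M$ rounds, show $a$ above $\mathcal B\setminus\{b\}$ and then make a base step. In each round the wallet gains $k$ tokens if $a$ is clicked, and independently loses one token with probability $ks$.
4. *Restart.* End the phase as soon as the mean of the last $M$ observations of some item $a$ differs from $\hat\alpha(a)$ by more than $2\eta$.

## 4 Analysis

We state the two upper bounds, then prove the lower bound, and then compare them.

### 4.1 Regret Upper Bound

**Theorem 1.** *Let $K=1$. There are constants $\epsilon_0,C_0>0$, depending only on $k$, such that if $\epsilon\le\epsilon_0$, then on every instance satisfying Assumption 1, $\mathsf{TokenUrn}$ has*
$$R_S(n)\le(1+C_0\epsilon)\sqrt{2p(1-p)LnS}.$$

*Proof outline.* The complete proof is in Appendix A.1. Rewards are counted in tokens.

*Step 1.* On every interval, the price keeps up with every shortlisted item.

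*Step 2.* At any time, few items beat the shortlist on any interval ending at that time. Hence the load grows essentially only through grants, and the algorithm does not halt.

*Step 3.* The comparator item gains about $\lambda$ over the price before it is promoted. We prove this by conditioning on a copy of the algorithm from which its wallet has been removed.

*Step 4.* Our reward falls short of the price by at most about $\rho n$, the number of tokens granted. The total is $\lambda S+\rho n=2\rho n$, and each token is worth $p$ clicks. ∎

**Theorem 2.** *Let $\eta\le\Delta/12$. On every $\Delta$-separated instance with at most $\Upsilon$ breakpoints that satisfies Assumption 1, $\mathsf{CascadeTrial}$ has*
$$R(n)\le\Big(1+\frac{15\eta}{\Delta}\Big)\sqrt{2V(L-K)n}\,\big(\sqrt\Upsilon+2\big)+O\Big(\frac{L(\Upsilon+1)\ln(nL)}{\eta^2}\Big).$$

*Proof outline.* The complete proof is in Appendix A.2. *Step 1* bounds the survival probability of a trial. *Step 2* discards the steps close to breakpoints and restarts. *Step 3* charges the regret of a cycle to the probability that it ends the phase. *Step 4* sums the charges, which telescope. ∎

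### 4.2 Regret Lower Bound

The hard instances are those in which a rejected item overtakes the leader while nothing else changes.

**Theorem 3.** *Let $L>K$, $\Upsilon$ and $\Delta$ depend on $n$, with $\Upsilon\to\infty$, $\Delta\to0$ and $\Delta^2n/(L\Upsilon)\to\infty$. For every algorithm there is a $\Delta$-separated instance with at most $\Upsilon$ breakpoints, satisfying Assumption 1, on which*
$$R(n)\ge(1-o(1))\sqrt{2V(L-K)n\Upsilon}.$$

*Proof.* Fix an integer $J\ge1$. Put $\bar L=L-K$, $q=(1-p)^{K-1}$ and $\gamma=\Upsilon/n$. By the hypotheses we can choose an integer $D$ with $\gamma D\to0$ and $D\Delta\sqrt{\gamma/\bar L}\to\infty$.

*The instance.* We keep $K-1$ items at $p$. Initially one further item, the *leader*, is at $p-(2^J-1)\Delta$, and the remaining $\bar L$ *followers* are at $p-2^J\Delta$. Write $\mu$ for the value of the current leader and $d_a=\mu-\alpha(a)$ for a follower $a$.

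In a *jump*, a uniformly random follower $a$ moves to $\mu+d_a$ and becomes the leader. A jump at most doubles the leader's height above $p-2^J\Delta$. So during $J$ jumps all values stay at most $p$, and $\Delta\le d_a\le2^J\Delta$.

A *stage* draws $\nu$ with $\mathbb P(\nu=t)=\pi_t=\gamma(1-\gamma)^{t-1}$. It makes a jump at its step $\nu$ and ends after its step $\nu+D-1$. After every $J$ stages we return to the initial vector. We use $\Upsilon'=\lfloor\Upsilon J/(J+1)\rfloor$ stages and then keep the vector fixed, so there are at most $\Upsilon$ breakpoints.

Let $T=\lfloor n/(2J+2)\rfloor$, so that $\gamma T\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ every stage starts with at least $T$ steps left.

*One stage.* Condition on the past at the start of such a stage. Before the jump, a list containing a set $F$ of followers has regret at least
$$q(1-\mu)\Big[\prod_{a\in F}\Big(1+\frac{d_a}{1-\mu}\Big)-1\Big]\ge q\sum_{a\in F}d_a.$$
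After $a$ jumps, a list without $a$ has regret at least $qd_a$.

Let $\mathbb P_0$ be the law with no jump. For a follower $a$, put $z_t=\mathbb P_0(a\in\mathbf R_t)$ and $r=\sum_{t\le T}\pi_tz_t$. Let $Z=\mathbb P(\nu\le T-D)=1-o(1)$. Let $u_j$ be the probability that $a\notin\mathbf R_{\nu+j}$, given that $a$ jumps and $\nu\le T-D$. The regret of the stage is at least $q\sum_ad_aF_a$, where
$$F_a=\frac{(1-\gamma)r}{\gamma}+\frac Z{\bar L}\sum_{j=0}^{D-1}u_j .$$

Let $I_a$ be the KL divergence of $\mathrm{Ber}(\mu-d_a)$ from $\mathrm{Ber}(\mu+d_a)$. Uniformly over stages and followers,
$$I_a=(1+o(1))\frac{2d_a^2}{p(1-p)}.$$
Put $r_*=\sqrt{\gamma/(\bar LI_a)}$. Then $r_*\to0$ and $I_ar_*D\to\infty$. We claim that $F_a\ge(1-o(1))2r_*/\gamma$. This is immediate if $r\ge2r_*$, so assume $r<2r_*$.

Given $\nu\le T-D$, the mean of $z_{\nu+j}$ is at most $r'=r/(Z(1-\gamma)^D)$ for every $j<D$. Consider the joint law of $\nu$ and the history up to the choice of $\mathbf R_{\nu+j}$. By the chain rule, the KL divergence between its versions without and with the jump of $a$ is at most $I_ajr'$. Data processing for the event $\{a\notin\mathbf R_{\nu+j}\}$ gives
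$$(1-r')\ln(1/u_j)-h(r')\le I_ajr',$$
where $h$ is the binary entropy. With $\tilde r=\max\{r'/(1-r'),r_*/2\}$, we get $u_j\ge(1-o(1))e^{-I_a\tilde rj}$. Summing over $j$,
$$F_a\ge(1-o(1))\frac{r+r_*^2/\tilde r}{\gamma}\ge(1-o(1))\frac{2r_*}{\gamma},$$
because either $\tilde r=r_*/2$ or $\tilde r=(1+o(1))r$. This proves the claim.

Each stage therefore has regret at least $(1-o(1))\sqrt{2V\bar L/\gamma}$. We sum over the $\Upsilon'$ stages and let $J\to\infty$. Some realization of the random instance has at least the average regret. ∎

### 4.3 Discussion

**Corollary 4.** *Let Assumption 1 hold and let $\Upsilon\to\infty$.*

*(a) Let $K=1$, $n/(L\Upsilon)\to\infty$ and $L/\ln^7n\to\infty$. Each of the following equals $(1+o(1))\sqrt{2p(1-p)Ln\Upsilon}$:*

- *the minimax $R(n)$ over instances with at most $\Upsilon$ breakpoints;*
- *the minimax $R(n)$ over instances whose best item changes at most $\Upsilon$ times;*
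- *the minimax $R_{\Upsilon+1}(n)$ over all instances.*

*(b) Fix $L>K$, and let $\Delta=1/\ln n$ and $\Upsilon=o(n/\ln^{10}n)$. The minimax $R(n)$ over $\Delta$-separated instances with at most $\Upsilon$ breakpoints is $(1+o(1))\sqrt{2V(L-K)n\Upsilon}$. A single algorithm attains it for all such $\Upsilon$.*

*Proof.* In (a), the three quantities are in non-decreasing order. Apply Theorem 1 with $S=\Upsilon+1$ and Theorem 3 with $\Delta=(L\Upsilon/n)^{1/4}$. For (b), apply Theorems 2 and 3 with $\eta=\ln^{-2}n$. ∎

By (a), the whole first-order cost is already present in well-separated, abruptly changing instances. Small gaps and any number of additional breakpoints add nothing. By (b), the leading term contains neither $1/\Delta$ nor a logarithm, and not knowing $\Upsilon$ costs no constant factor.

The results have limits. Theorem 1 needs $S$ and a very large $L$, so it identifies a limit and is not a practical tuning rule. Assumption 1 enters through the survival bounds in Lemmas 8 and 9. For a cap below $1/(8K)$ that is not of the form $1/k$, monotonicity only places the constant between its values at the two neighbouring caps. We report no experiments.

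## 5 Related Work

Li and de Rijke [2019] adapted the discounted and sliding-window policies of Garivier and Moulines [2011] to cascades. Wang et al. [2019] obtained $O(\sqrt{Ln\Upsilon\ln n})$, with gap-dependent constants and a spacing condition, and gave a lower bound of order $\sqrt{Ln\Upsilon}$. The idea of hiding a change in a rarely shown item, which we use in Theorem 3, is due to Garivier and Moulines. The reflected jumps and memoryless waiting times are what make our bound sharp.

For $K=1$, Exp3.S has switching regret $O(\sqrt{LnS\ln(Ln)})$ [Auer et al., 2002]. The same order is attainable up to logarithms without knowing the number of breakpoints [Auer et al., 2019], of best-arm changes [Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023], or of comparator switches [Zhang, 2026]. These results need no cap on the means, but they do not identify a constant. Exploration rates that grow with the number of restarts appear in Auer et al. [2019] and Besson et al. [2022]. Dalang and Shiryaev [2015] solve a related detection problem with costly observations and a known change.

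Several of our tools are classical. The shortlist uses fixed share [Herbster and Warmuth, 1998] with implicit exploration [Neu, 2015]. Birth-and-death urns with immigration are used in clinical trials [Ivanova et al., 2000]. The two properties of a token parallel Haldane's [1927; 1937] results on the survival of advantageous mutations and the cost of harmful ones. Lemma 6 uses the leave-one-out sampling argument [Gärtner and Welzl, 2001], and the random threshold is borrowed from differential privacy [Dwork and Roth, 2014].

## 6 Conclusion

We have determined the first-order minimax regret of non-stationary bandits with small click probabilities. For one position and many items, the result needs no gaps and does not depend on the number of breakpoints. For longer lists it holds under a gap condition. The gap-free constant remains open for $K\ge2$, for fixed $L$, and for unrestricted click probabilities.

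## A Proofs

### A.1 Proof of Theorem 1

Constants depend only on $k$, and $\epsilon$ is small. Put $\mu_t=k\alpha_t\in[0,1]^L$. Let $\bar\mu_t$ be the $q_t$-average of $\mu_t$ over the slots, which is also the conditional mean of $Y_t$. Sums over steps stop when the algorithm halts. Until then, idle has probability at least $2\epsilon$.

Since $L\ge\ell^7\epsilon^{-13}$ and $\rho H=\Theta(\epsilon L/\ell)$, we have $m\ge\ell^5\epsilon^{-8}$ and
$$\frac{\rho N}H=\epsilon+O(\epsilon^2),\qquad \frac\ell\zeta+\sqrt{N\ell}+\frac{L\ell^2B}m=O(\epsilon^2H),\qquad \frac{\ell}{\epsilon^3H}+\frac{\lambda B}{\epsilon HN}=O(\epsilon\rho).\tag{1}$$
Moreover, $L$, $m$, $B$, $N$ and $1/\epsilon$ are all $O(n)$. "With high probability" (w.h.p.) means with probability $1-O(n^{-3})$, simultaneously over the polynomially many indices involved.

#### Step 1: The price keeps up with the shortlist

**Lemma 5.** *There is a constant $C\ge1$ such that, with $\sigma=C\ell/\zeta$, the following hold w.h.p. First, $|D_t|=O(\ell/\epsilon^3)$ for all $t$. Second, if $a$ occupies a slot throughout an interval $I$, then*
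$$\sum_{t\in I}\mu_t(a)\le\sum_{t\in I}Y_t+C\epsilon\rho|I|+\sigma.\tag{2}$$

*Proof.* We always have $D_t\ge-2$. The increments of $D$ are $O(1/\epsilon)$, and while $D_t>0$ their mean is at most $2\rho-\epsilon\le-\epsilon/2$. Azuma's inequality on all intervals gives
$$D_t\le O(1/\epsilon)+\max_{i\ge0}\big(O(\sqrt{i\ell}/\epsilon)-\epsilon i/2\big)=O(\ell/\epsilon^3).$$

Telescope $\ln q_t(j)$, using $q_t(j)\ge1/(2mn)$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. This gives
$$\sum_I\langle q_t,\hat l_t\rangle\le\sum_I\hat l_t(j)+O(\ell/\zeta)+\frac\zeta2\sum_I\langle q_t,\hat l_t^2\rangle.$$
By the definition of $\hat l_t$,
$$\epsilon\langle q_t,\hat l_t\rangle=\mathbf 1\{\text{learn},X_t=0\}-\zeta\|\hat l_t\|_1,\qquad \epsilon\langle q_t,\hat l_t^2\rangle\le\|\hat l_t\|_1.$$

Let $l_t(j)$ be the no-click probability of the item in slot $j$. Since $e^z\le1/(1-z)$ for $z<1$, the conditional mean of $e^{\zeta\hat l_t(j)}$ is at most $1+\zeta l_t(j)$. By Markov's inequality, w.h.p. $\sum_I\hat l_t(j)\le\sum_Il_t(j)+O(\ell/\zeta)$ for all $j$ and $I$. As $m\zeta/\epsilon=\epsilon\rho$, we obtain
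$$\frac1\epsilon\sum_I\mathbf 1\{\text{learn},X_t=0\}\le\sum_Il_t(j)+O(\epsilon\rho|I|+\ell/\zeta).$$
Finally, Azuma's inequality and $m\ge1/\epsilon$ give
$$\frac1\epsilon\sum_I\mathbf 1\{\text{learn}\}\ge|I|-O(\sqrt{|I|\ell}/\epsilon)\ge|I|-O(\epsilon\rho|I|+\ell/\zeta).$$
Subtracting and multiplying by $k$ gives (2). ∎

By the update of $D$ and (1), on the same event every interval satisfies
$$\sum_IY_t=\sum_I(s_t-\kappa_t)+O(\epsilon^2H).\tag{3}$$

#### Step 2: The load stays bounded

Write $\mu_{[u,t)}(a)=\sum_{r=u}^{t-1}\mu_r(a)$. A *path* in a list $A$ of items cuts $[u,t)$ into intervals, possibly empty, and follows one member of $A$ on each. Its value is the total $\mu$ collected, minus $\sigma$ per interval. Let $\Phi_A(u,t)$ be the largest value of a path. Call $a$ *high for $(A,t)$* if $\mu_{[u,t)}(a)>\Phi_A(u,t)+3\sigma$ for some $u<t$.

**Lemma 6.** *Let $A$ be the list of permanent items. W.h.p., for every $t$, only $O(L\ell^2/m)$ items are high for $(A,t)$.*

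*Proof.* We first show that in any list, at most $1+\log_2(n+1)$ members are high for the rest of the list. Let $b_1,\dots,b_r$ be such members, with witnesses $t=u_0>u_1\ge\dots\ge u_r$. Let $P_j$ be the value of the path on $[u_j,t)$ that follows $b_i$ on $[u_i,u_{i-1})$ for $i\le j$. Put
$$E_j=\min_{i>j}\big(P_j-\mu_{[u_j,t)}(b_i)\big),\qquad E_0=0.$$

For $i>j+1$, compare $b_{j+1}$ with the path that follows $b_i$ on $[u_{j+1},u_j)$ and then continues as in $P_j$. Since $b_{j+1}$ is high,
$$\mu_{[u_{j+1},u_j)}(b_{j+1})-\mu_{[u_{j+1},u_j)}(b_i)>P_j-\mu_{[u_j,t)}(b_{j+1})+2\sigma\ge E_j+2\sigma.$$
Hence $E_{j+1}\ge2E_j+\sigma$. As $E_{r-1}\le n$ and $\sigma\ge1$, the bound on $r$ follows.

By exchangeability, a uniform item is high for $m'$ independent uniform items with probability $O(\ell/m')$. By Markov's inequality, with probability at least $1/2$ only $O(L\ell/m')$ items are high for such a sample. Split $A$ into $\lceil6\ell\rceil$ independent samples of size $m'=\Theta(m/\ell)$. W.h.p. one of them has this property, and enlarging a list only removes high items. ∎

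**Lemma 7.** *W.h.p., whenever steps $u,\dots,t-1$ precede halting and lie in one block with tax $\kappa$,*
$$x_t\le x_ue^{-\kappa(t-u)/H}+\rho(t-u)/H+O(\epsilon^2).\tag{4}$$

*Proof.* Fix $u$ and $t$. Call an item *low* if it is not high for $(A,t)$; this is determined before the first step. Each wallet holds fewer than $B$ tokens, so by Lemma 6 and (1) the high items contribute $O(\epsilon^2)$ to $x_t$.

For $u\le r\le t$ put
$$w_r(a)=\exp\Big(\frac1H\sum_{i=r}^{t-1}(\mu_i(a)-s_i)\Big).$$
Apply (2) to each interval of an optimal path, and then use (3) and (1). For low $a$ this yields
$$w_r(a)\le(1+O(\epsilon^2))e^{-\kappa(t-r)/H}\le2.\tag{5}$$

The change of $W(a)$ at step $r$, before any promotion, has conditional mean $W_r(a)(\mu_r(a)-s_r)/H+\rho/L$. Let $\chi_r(a)$ be its deviation from this mean. Only one event occurs per step, so $\sum_a|\chi_r(a)|=O(1)$. Using $1+z\le e^z$,
$$w_{r+1}(a)W_{r+1}(a)\le w_r(a)W_r(a)+w_{r+1}(a)\big(\rho/L+\chi_r(a)\big).$$
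Sum over $r$ and over low $a$, and note that $w_t=1$. By (5) and (1), it remains to show that
$$\sum_r\sum_{a\text{ low}}\min\{w_{r+1}(a),2\}\chi_r(a)=O(\sqrt{N\ell}).$$

The weights depend on the future only through $P=\sum_{i=u}^{t-1}s_i$, because $\sum_{i=r+1}^{t-1}s_i=P-\sum_{i=u}^rs_i$. There are at most $n+1$ possible values of $P$. Substituting any fixed value for $P$ makes the weights predictable and the sum a martingale with bounded increments. Azuma's inequality and a union bound finish the proof. ∎

Let $\mathcal G$ be the event on which Lemmas 5–7 hold. On $\mathcal G$, the load rises by at most $2\epsilon$ between any two times in a block, including its end. A full taxed block starts at some $x>1-10\epsilon$ and ends at most at $(1-2\epsilon)x+\epsilon+O(\epsilon^2)\le x$. An untaxed block ends at most at $1-7\epsilon$. By induction, every block starts at most at $1-7\epsilon$, so the algorithm never halts on $\mathcal G$.

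#### Step 3: The cost of a discovery

Let $c_0=(k-1)/2$ and $c=c_0+2\epsilon$.

**Lemma 8.** *Fix deterministic sequences $\omega_t\in[0,1/\epsilon]$, $\xi_t\in\{0,1\}$ and $\mu_t\in[0,1]$ on an interval $I$, and let $s_t=(1+\epsilon)\xi_t$. Let one wallet start below $B$ and evolve as in Algorithm 1, with click probability $\mu_t/k$ and with the probabilities of its three events multiplied by $\omega_t$. Put*
$$G(I)=\sum_{t\in I}\Big(\omega_t(\mu_t-s_t)-\frac9{\epsilon^2H}\Big).$$
*Then the probability of no promotion during $I$ is at most*
$$\exp\Big(\epsilon-\frac{\rho}{cL}\big(G(I)-H\ln(B/\epsilon)\big)\Big).$$

*Proof.* The multiplied probabilities sum to at most one, because $B/H=O(\epsilon^2)$ and $\rho\le\epsilon/4$. Let $0<y\le1/c_0$, $z=1-y$ and $X\sim\mathrm{Ber}(\mu/k)$. We claim that
$$\mathbb Ez^{kX-\xi}-1\le-y(\mu-\xi)+c_0y^2.\tag{6}$$
Both sides are affine in $\mu$, so there are four cases of $(\mu,\xi)$ to check.

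- For $(0,0)$ the left side is zero.
- For $(0,1)$ it is $y+y^2/z$, and $1/z\le2\le c_0$.
- For $(1,0)$ it is $-(1-z^k)/k$, which is at most $-y+c_0y^2$ by Bonferroni's inequality.
- For $(1,1)$ it is $(y-(1-z^k)/k)/z$. The fourth-order Bonferroni inequality and $k\ge8$ bound the numerator by
$$c_0y^2\Big[1-\frac{k-2}3y\Big(1-\frac{k-3}4y\Big)\Big]\le c_0y^2z.$$

A fine contributes $\epsilon\xi(1/z-1)\le\epsilon\xi y+2\epsilon y^2$, and a grant contributes $-y$. Writing $z=e^{-\theta}$, the wallet $W'$ after step $t$, before any promotion, therefore satisfies
$$\mathbb E[e^{-\theta W'}\mid W]\le\exp\Big(-W\Big[\theta+\frac{\omega_t}Hy(\mu_t-s_t-cy)\Big]-\frac{\omega_t\rho}Ly\Big).\tag{7}$$

Let $I=[t_0,T)$. Define, backwards from $\theta_T=\epsilon/B$,
$$y_t=1-e^{-\theta_t},\qquad f_t=\frac{\omega_t}H(\mu_t-s_t-cy_{t+1}),\qquad\theta_t=\theta_{t+1}+y_{t+1}f_t.$$
By induction, $|f_t|\le3/(\epsilon H)$ and $0<y_t\le1/c_0$. Positivity follows from $y_{t+1}\le\theta_{t+1}$. If $y_{t+1}\ge1/c$, then $f_t\le0$. Otherwise $y_t\le(1+|f_t|)/c\le1/c_0$ by (1).

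Without a promotion, $e^{-\theta_TW_T}\ge e^{-\epsilon}$. Iterating (7) gives
$$\mathbb P(\text{no promotion})\le\exp\Big(\epsilon-\frac\rho L\sum_I\omega_ty_{t+1}\Big).$$

To bound the sum from below, let $\phi_t=\ln(e^{\theta_t}-1)$. Then
$$\phi_t-\phi_{t+1}=\ln\Big(1+\frac{e^{y_{t+1}f_t}-1}{y_{t+1}}\Big)\ge\ln(1+f_t)\ge f_t-f_t^2.$$
Since $\phi_{t_0}\le0$ and $\phi_T\ge\ln(\epsilon/B)$, telescoping gives $c\sum_I\omega_ty_{t+1}\ge G(I)-H\ln(B/\epsilon)$. ∎

Lemma 8 needs prices that do not react to the wallet. We obtain them by a coupling. Fix a comparator, and a segment on which it plays $a^*$.

An *attempt* starts at a stopping time in this segment, after the tax of that step has been set. At that moment we start a *ghost* copy of the algorithm from the current state. The ghost ignores the wallet of $a^*$ and has no events for $a^*$, so their probability goes to idle. Let $\iota_t\ge2\epsilon$ be its idle probability, and let
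$$\omega_t=\mathbf 1\{\text{the ghost idles at }t\}/\iota_t.$$

We generate the wallet of $a^*$ from independent randomness, using the ghost's prices and multiplying its event probabilities by $\omega_t$. So the events of $a^*$ are carved out of the ghost's idle steps, each with its correct probability.

The ghost and this wallet together reproduce the real algorithm until one of the following ends the attempt:

- $a^*$ is promoted (that step belongs to the attempt);
- the segment ends, or the algorithm halts;
- at the start of a block, the common threshold $U$ gives the ghost and the real algorithm different taxes. We call this a *split*.

The two loads differ by less than $B/H$. So each block start causes a split with probability at most $B/(\epsilon H)$.

The instance is fixed in advance, so the ghost does not depend on the wallet of $a^*$. We may therefore condition on the ghost's entire run and apply Lemma 8.

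Let $I$ be the interval of the attempt. Let $I_r$ be the shortest initial interval of the ghost's run with $G(I_r)>r-1/\epsilon$, if there is one. The increments of $G$ are at most $1/\epsilon$. Thus $G(I)>r$ implies that $I_r$ exists and contains no promotion of $a^*$. Integrating the bound of Lemma 8 over $r\ge0$,
$$\mathbb E\,G(I)\le\frac1\epsilon+H\ln(B/\epsilon)+e^\epsilon\frac{cL}\rho=(1+O(\epsilon))\lambda.$$

Whether $t\in I$ is known before the event of step $t$ is drawn, and $\omega_t$ has conditional mean one. Using (1), conditionally on the past at the start of the attempt,
$$\mathbb E\sum_{t\in I}(\mu_t(a^*)-s_t)\le(1+O(\epsilon))\lambda+O(\epsilon\rho)\,\mathbb E|I|.\tag{8}$$

#### Step 4: Summing up

Every quantity that we bound only on $\mathcal G$ is always $O(n^2)$, so the complement of $\mathcal G$ contributes $O(1)$. The conditional mean reward at step $t$, in tokens, is $\sum_aW_t(a)\mu_t(a)/H+(1-x_t)\bar\mu_t$. Hence $kR_S(n)\le T_1+T_2+T_3+O(1)$, where
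$$T_1=\mathbb E\sum_t(\mu_t(a_t^*)-s_t),\quad T_2=\mathbb E\sum_{t,a}\frac{W_t(a)}H(s_t-\mu_t(a)),\quad T_3=\mathbb E\sum_t(1-x_t)(s_t-\bar\mu_t).$$
Let $\Pi$ be the expected number of promotions.

*The term $T_1$.* Start an attempt at the beginning of each segment and immediately after each split. After $a^*$ is promoted, follow its slot until the slot is overwritten, and then start another attempt. These *stays*, together with the attempts, partition each segment.

By (2) and (3), a stay $I$ contributes $O(\epsilon\lambda+\epsilon\rho|I|)$ on $\mathcal G$. There are no more stays than attempts, and a stay that ends by overwriting contains $m$ promotions. So (8) and (1) give
$$T_1\le(1+O(\epsilon))\lambda\Big(S+\frac\Pi m+\Big\lceil\frac nN\Big\rceil\frac B{\epsilon H}\Big)+O(\epsilon\rho n)\le(1+O(\epsilon))\lambda S+B\Pi+O(\epsilon\rho n).$$

*The term $T_2$.* Wallets start empty and never become negative, and each promotion removes at least $B$ tokens. The mean change of a wallet, computed in Lemma 7, gives
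$$T_2\le\rho n-B\Pi.$$

*The term $T_3$.* The conditional mean of $D_{t+1}-D_t$ is $\bar\mu_t+\kappa_t-s_t$, so
$$T_3=\mathbb E\sum_t(1-x_t)\kappa_t-\mathbb E\sum_t(1-x_t)(D_{t+1}-D_t).$$
The load starts at zero and rises by at most $k/H$ per step, so its total variation is at most $2kn/H$. By summation by parts, on $\mathcal G$ the second sum has absolute value
$$O(\ell/\epsilon^3)(1+n/H)=O(\epsilon\rho n).$$

For the first sum, let $x$ and $x'$ be the loads at the start and end of a block. On $\mathcal G$, the numbers $x-x'+2\epsilon$ are non-negative, and their sum over all blocks is at most $2\epsilon\lceil n/N\rceil$. Throughout a taxed block,
$$1-x_t\le1-x'+2\epsilon\le10\epsilon+(x-x'+2\epsilon).$$
The first sum is therefore at most $2\rho N\cdot12\epsilon\lceil n/N\rceil=O(\epsilon\rho n)$.

When we add the three terms, $B\Pi$ cancels. Since $\lambda S=\rho n$,
$$R_S(n)\le(1+O(\epsilon))\,2p\rho n=(1+O(\epsilon))\sqrt{2p(1-p)LnS}.\qquad∎$$

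### A.2 Proof of Theorem 2

#### Step 1: Survival of a trial

**Lemma 9.** *Let $0<s<\beta\le p$. A wallet starts with one token. In each round it gains $k$ tokens with probability $\beta$, and independently loses one with probability $ks$. Then it never empties with probability at least*
$$y=2p(\beta-s)(1-s)^{2K-2}/V.$$

*Proof.* Put $d=p-s$ and $\Gamma=\big(\frac{1-s}{1-p}\big)^{2K-2}$, so that $y=2(\beta-s)\Gamma/(1-p)$. Since $(1-p)^{-2K}\le4/3$, we have $y\le8d/3\le1/3$. Hence $\theta=-\ln(1-y)$ satisfies $\theta\le5y/4\le10d/3$.

It suffices to show that $(1-y)^W$ is a supermartingale. With $u=1-e^{-k\theta}$, this means $(1-\beta u)(1+ksy/(1-y))\le1$, which rearranges to
$$\frac su+\beta d\le\frac\beta{ky}.$$
For $z>0$ we have $\frac1z+\frac12\le\frac1{1-e^{-z}}\le\frac1z+\frac12+\frac z{12}$. Applying this with $z=k\theta$ and $z=\theta$ gives
$$\frac1u\le\frac1{ky}+\frac{1-p}2+\frac{k\theta}{12}.$$
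So it is enough to check that
$$\frac{(p-d)(1-p)}2+\frac{5d}{18}+pd\le\frac{\beta-s}{ky}=\frac{p(1-p)}{2\Gamma}.$$
The right side is at least $p(1-p)/2-(K-1)pd$. The inequality then follows from $Kp+p/2+5/18\le1/2$. ∎

#### Step 2: Regular cycles

A *violation* is a run of $M$ consecutive observations of one item whose mean is more than $\eta$ from the average of their click probabilities. By Azuma's inequality, a violation occurs with probability at most $2(nL)^{-3}$. We stop the process at the first violation and count this as the end of a phase. Doing so loses $O(1)$ regret. Every other phase that ends contains a breakpoint, so at most $\Upsilon+1$ phases end.

Call a cycle that starts at $t$ *regular* if $[t-2KM,t+2M]$ lies in one epoch and the calibration of its phase ended before $t-2KM$. Only $O(LM(\Upsilon+1))$ steps lie outside regular cycles.

Consider a regular cycle, and write $\alpha=\alpha_t$. At least every second step after calibration is a base step, so the last $M$ observations of each base item come from the current epoch. No restart or violation has occurred, so $|\alpha-\hat\alpha|\le3\eta$ on $\mathcal B$. Therefore
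$$\alpha(b)\le s,\qquad\alpha(a)\ge s-6\eta\quad\text{for all }a\in\mathcal B.\tag{9}$$

#### Step 3: The regret of a regular cycle

Let
$$\vartheta=\frac{e^{\eta/\Delta}}{1-6\eta/\Delta}\le1+\frac{15\eta}\Delta.$$
Since $\Delta\le p\le1/(8K)$, any product of $K-1$ factors $1-\alpha(a)$ with $\alpha(a)\ge s-6\eta$ is at most $q(1+7\eta)^{K-1}\le qe^{\eta/\Delta}$.

Let $r$ be the regret of a base step. Replace the suboptimal items $a\in\mathcal B$ one at a time by missing optimal items $a^*$. By (9) and separation,
$$\alpha(a^*)-s\ge(1-6\eta/\Delta)(\alpha(a^*)-\alpha(a)).$$
Summing the gains of the replacements gives
$$r\le\vartheta q\sum_{a\notin\mathcal B}(\alpha(a)-s)^+.\tag{10}$$

Showing a trial item $a$ has regret at most $r+Q(s-\alpha(a))$, where $Q=\prod_{a'\in\mathcal B\setminus\{b\}}(1-\alpha(a'))\le\vartheta q$. The wallet starts at one, stays non-negative, and has drift $k(\alpha(a)-s)$. By optional stopping, the terms $s-\alpha(a)$ of one trial sum to at most $p$ in expectation. The expected regret of the cycle is thus at most
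$$r(1+2M\pi)+\vartheta\pi pq.\tag{11}$$

If $\alpha(a)>s$ for some $a\notin\mathcal B$, then $s<p$, and so $\alpha(a)>\hat\alpha(a)+3\eta$. A trial of $a$ that lasts $M$ rounds therefore ends the phase. By Lemma 9 and (10), the probability $h$ that the phase ends in this cycle satisfies
$$h\ge\frac\pi{L-K}\sum_{a\notin\mathcal B}\frac{2pq^2(\alpha(a)-s)^+}V\ge\frac{\pi pq\,r}{\vartheta\Lambda}.$$
We have $1/\pi\le1+pq\sqrt{t/(\Lambda j)}$ and $\Lambda/(pq)\le L$. So (11) is at most
$$\vartheta\sqrt{\Lambda j/t}+\vartheta h\big(\sqrt{\Lambda t/j}+L(2M+1)\big).$$

#### Step 4: Telescoping

Let $j_t$ be the phase of step $t$, and let $t_j$ be the last step of phase $j$. Summing over cycles,
$$R(n)\le\vartheta\sqrt\Lambda\;\mathbb E\Big[\sum_t\sqrt{j_t/t}+\sum_{j\text{ ends}}\sqrt{t_j/j}\Big]+O(LM(\Upsilon+1)).$$
Follow the function $2\sqrt{tj}$ along the run. Step $t$ increases it by at least $\sqrt{j_t/t}$. The end of phase $j$ increases it by at least
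$$\sqrt{t_j/(j+1)}\ge\sqrt{t_j/j}-\sqrt n\,\big(j^{-1/2}-(j+1)^{-1/2}\big).$$
The bracket is therefore at most $2\sqrt{n(\Upsilon+2)}+\sqrt n\le2\sqrt n(\sqrt\Upsilon+2)$. Since $2\sqrt\Lambda=\sqrt{2V(L-K)}$, the theorem follows. ∎
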